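\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\EFA}{E_{\mathrm{FA}}}
\newcommand{\EMD}{E_{\mathrm{MD}}}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}

\begin{document}

\title{A Short Proof of Optimality for Joint Detection\\ and Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav's rule for joint detection and lossless source coding is revisited.
The task is to decide between two known finite--alphabet sources and to
compress the data if the desirable source is declared. The cost is an
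exponential moment of the code length. We give a short proof that the rule
attains the best cost exponent under any compatible pair of positive false
alarm and misdetection exponents. The rule minimizes a sum of three
non--negative terms, and we choose its parameters so that the targets for all
three terms are equal. This removes the need to compute and invert its error
exponents, and the sources need not be memoryless. One more inequality shows
that, with real--valued code lengths, the rule is exactly optimal among all
rules whose two error probabilities are no larger than its own. This holds at
every block length, and for all parameter values at which its detection
probability is positive. When the desirable source is memoryless, we also give
the best cost exponent, and hence the parameters, in single--letter form.

\medskip\noindent
{\bf Index Terms:} hypothesis testing, source coding, error exponent,
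exponential moment, Lagrange multipliers.
\end{abstract}

\section{Introduction}

The Neyman--Pearson lemma settles the trade--off between the probabilities of
false alarm (FA) and misdetection (MD) in a test between two sources. When the
data accepted by the test must then be processed, there is a third figure of
merit, the cost of the processing, and the likelihood ratio test may no longer
be the best choice.

Moustakides {\it et al.}\ \cite{MJTW} solved such a problem for Bayesian
estimation. Merhav \cite{M} treated lossless compression, with the
exponential moment of order $\theta$ of the code length as the cost. His main
result is that, for a memoryless unwanted source $P_0$ and a memoryless
desirable source $P_1$, it is asymptotically optimal to accept an $n$--vector
$\bx$ when
\begin{equation}
\label{rule}
[P_1(\bx)]^{1/(1+\theta)}+e^{n\alpha}P_0(\bx)\le e^{n\beta}P_1(\bx),
\end{equation}
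where $\alpha$ and $\beta$ are tuned to the prescribed FA and MD exponents.
This result is not displayed as a numbered theorem. It is developed over
Sections 3--5 of \cite{M}, and we know of no other proof. The derivation has
five steps: (a) an extended Neyman--Pearson lemma; (b) optimization of the
code, followed by an approximation that removes the conditioning on
acceptance; (c) replacement of (\ref{rule}) by a test with two thresholds;
(d) computation of the exponents of that test by the method of types; and
(e) analysis of the resulting convex programs and inversion of three exponent
functions, to tune $\alpha$ and $\beta$.

In this paper, we prove the result without steps (c), (d) and (e). The rule
(\ref{rule}) minimizes a weighted sum of a compression term, the FA
probability and the MD probability. We choose the weights so that all three
weighted terms have the same target exponent. A rule that meets the targets
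then makes the sum small. Hence (\ref{rule}) makes the sum small, and so it
meets each of the targets too. This argument uses no structure of the sources.
We also replace the approximation in step (b) by a one--line inequality. As a
result, with real--valued code lengths as in \cite{M}, the comparison of
(\ref{rule}) with rules of no larger error probabilities becomes exact for
every $n$.

The ingredients are known. Pointwise minimization of a Lagrangian goes back to
Neyman and Pearson (see \cite{DW}, \cite{Everett}), and the optimal code is
Campbell's \cite{Campbell}. Weighting each objective by the reciprocal of its
target is a standard device in multiobjective approximation; see Bazgan
{\it et al.}\ \cite[Proposition 3.1]{BRTV}, who build on Gla{\ss}er
{\it et al.}\ \cite{GRSW}. A similar normalization underlies competitive
minimax testing \cite{FM}. The closest argument that we know in joint
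detection is due to Weinberger and Merhav \cite[Proposition 4]{WM}. In a
channel coding problem, and under a continuity assumption, they use a
two--term Lagrangian to identify the threshold of a test with the difference
between its two error exponents. Our contribution is to use such a balancing of
terms in place of the exponent analysis of \cite{M}, and to treat the
conditioning exactly.

The paper is organized as follows. Section 2 fixes notation and states the
problem. Section 3 proves two classical facts, and Section 4 derives the main
theorem from them. Section 5 evaluates the parameters when $P_1$ is
memoryless, Section 6 treats other criteria, and Section 7 concludes.

\section{Notation Conventions and Problem Formulation}

Let $\calX$ be a finite alphabet. For each $n$, let $P_0$ and $P_1$ be
arbitrary known distributions on $\calX^n$, and let $\bE_1$ denote expectation
when the random vector $\bX$ is drawn from $P_1$. For a function $u$ on
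$\calX^n$ and a set $\Omega\subseteq\calX^n$, we write
$u(\Omega)=\sum_{\bx\in\Omega}u(\bx)$. The {\it exponent} of a non--negative
sequence $u_n$ is $\limsup_{n\to\infty}\frac1n\ln u_n$, and
$u_n\lexe e^{nc}$ means that this exponent is at most $c$. Sequences need only
be defined for large $n$, and the index $n$ is usually suppressed.

A {\it scheme} $(\Omega,L)$ consists of a set $\Omega\subseteq\calX^n$ with
$P_1(\Omega)>0$, on which we decide in favor of $P_1$, and a length function
$L:\Omega\to[0,\infty]$ that obeys Kraft's inequality,
$\sum_{\bx\in\Omega}e^{-L(\bx)}\le1$.\footnote{Lengths are in nats and, as in
\cite[Section 4]{M}, real--valued. Rounding up to whole bits, and adding a
flag bit to extend the code to all of $\calX^n$, multiplies the cost by at most
$4^\theta$. No exponent is affected. Vectors with $P_1(\bx)=0$ contribute
nothing to the cost.} Its FA probability is $P_0(\Omega)$, its MD probability
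is $P_1(\Omega^c)$, and for a fixed $\theta>0$, its cost is
\begin{equation}
C(\Omega,L)=\bE_1\bigl[e^{\theta L(\bX)}\bigm|\bX\in\Omega\bigr].
\end{equation}
Given $\EFA>0$ and $\EMD>0$, a sequence of schemes is {\it admissible} if
\begin{equation}
\label{adm}
P_0(\Omega)\lexe e^{-n\EFA}
\qquad\mbox{and}\qquad
P_1(\Omega^c)\lexe e^{-n\EMD}.
\end{equation}
We call $\EFA$ and $\EMD$ {\it compatible} if an admissible sequence exists.
In that case, let $E_c$ be the infimum of the exponent of $C(\Omega,L)$ over
all admissible sequences. Since $C\ge1$ and fixed--length coding is allowed,
$0\le E_c\le\theta\ln|\calX|$. The problem is to find an admissible sequence
that attains $E_c$.

\section{Preliminaries: Two Classical Facts}

\begin{lemma}
\label{bayes}
For real functions $f,g,h$ on $\calX^n$ and numbers $a,b\ge0$, the set
\begin{equation}
\label{star}
\Omega_\star=\{\bx:~f(\bx)+a\,g(\bx)\le b\,h(\bx)\}
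\end{equation}
minimizes $J(\Omega)=f(\Omega)+a\,g(\Omega)+b\,h(\Omega^c)$ over all
$\Omega\subseteq\calX^n$.
\end{lemma}

This is the Bayesian form of \cite[Lemma 1]{M}, and it implies that lemma:
if $g(\Omega)\le g(\Omega_\star)$ and $h(\Omega^c)\le h(\Omega_\star^c)$, then
$J(\Omega)\ge J(\Omega_\star)$ forces $f(\Omega)\ge f(\Omega_\star)$.

\begin{proof}
Each $\bx$ contributes either $f(\bx)+a\,g(\bx)$ or $b\,h(\bx)$ to $J$, and
$\Omega_\star$ selects the smaller of the two.
\end{proof}

From here through Section 5, we take
\begin{equation}
f(\bx)=[P_1(\bx)]^{1/(1+\theta)},\qquad g=P_0,\qquad h=P_1,
\end{equation}
so that $\Omega_\star$ is the rule (\ref{rule}) when $a=e^{n\alpha}$ and
$b=e^{n\beta}$.

\begin{lemma}[Campbell \cite{Campbell}]
\label{code}
Every scheme satisfies $C(\Omega,L)\ge f(\Omega)^{1+\theta}/P_1(\Omega)$, with
equality for the length function $L_\Omega(\bx)=\ln[f(\Omega)/f(\bx)]$.
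\end{lemma}

\begin{proof}
Let all sums run over the $\bx\in\Omega$ with $P_1(\bx)>0$, where we may assume
that $L$ is finite. By the inequalities of H\"older and Kraft,
\[
f(\Omega)^{1+\theta}\le
\Bigl(\sum P_1(\bx)e^{\theta L(\bx)}\Bigr)\Bigl(\sum e^{-L(\bx)}\Bigr)^{\theta}
\le P_1(\Omega)\,C(\Omega,L).
\]
For $L=L_\Omega$, the two sums equal $f(\Omega)^{1+\theta}$ and $1$,
respectively.
\end{proof}

\section{Applying the Lemmas to Joint Detection and Compression}

Write $L_\star$ for $L_{\Omega_\star}$.

\begin{theorem}
\label{main}
Let $P_0$ and $P_1$ be arbitrary sources over a finite alphabet, and let
$\theta>0$.
\begin{itemize}
\item[(i)] Let $\EFA>0$ and $\EMD>0$ be compatible. Take $a=e^{n\alpha}$ and
$b=e^{n\beta}$, where
\begin{equation}
\label{par}
\alpha=\EFA+\frac{E_c}{1+\theta},\qquad \beta=\EMD+\frac{E_c}{1+\theta}.
\end{equation}
Then the sequence $(\Omega_\star,L_\star)$ is admissible, and its cost exponent
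is $E_c$.
\item[(ii)] Fix any $n$, and any $a,b\ge0$ for which $P_1(\Omega_\star)>0$.
Every scheme $(\Omega,L)$ with $P_0(\Omega)\le P_0(\Omega_\star)$ and
$P_1(\Omega^c)\le P_1(\Omega_\star^c)$ satisfies
$C(\Omega,L)\ge C(\Omega_\star,L_\star)$.
\end{itemize}
\end{theorem}

The two parts are the two senses in which the rule is optimal in \cite{M}.
Part (i) is optimality under prescribed constraints. Part (ii) is optimality
for arbitrary parameter values, which \cite[Section 4]{M} obtains
asymptotically, when the MD probability tends to zero.

\begin{proof}
(i) Put $s=E_c/(1+\theta)$ and let $\delta>0$. By the definition of $E_c$ and
Lemma \ref{code}, some admissible sequence has
$f(\Omega)\le C(\Omega,L)^{1/(1+\theta)}\lexe e^{n(s+\delta)}$. By (\ref{adm})
and (\ref{par}), the other two terms of $J(\Omega)$ have exponents at most
$s$. Lemma \ref{bayes} gives
$J(\Omega_\star)\le J(\Omega)\lexe e^{n(s+\delta)}$, and since
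$J(\Omega_\star)$ does not depend on $\delta$,
\begin{equation}
\label{key}
J(\Omega_\star)=f(\Omega_\star)+e^{n(s+\EFA)}P_0(\Omega_\star)
+e^{n(s+\EMD)}P_1(\Omega_\star^c)\lexe e^{ns}.
\end{equation}
The three terms are non--negative, so each obeys this bound. For the last two,
this is admissibility. In particular, $P_1(\Omega_\star)\to1$, so the bound on
the first term yields
$C(\Omega_\star,L_\star)=f(\Omega_\star)^{1+\theta}/P_1(\Omega_\star)
\lexe e^{nE_c}$.

(ii) Let $r=P_1(\Omega)/P_1(\Omega_\star)\ge1$. Then
\begin{equation}
\label{ratio}
f(\Omega)\ge f(\Omega_\star)+(r-1)\,bP_1(\Omega_\star)\ge r f(\Omega_\star).
\end{equation}
The first inequality follows from $J(\Omega)\ge J(\Omega_\star)$ and
$P_0(\Omega)\le P_0(\Omega_\star)$. The second holds because $f\le bP_1$ on
$\Omega_\star$. By Lemma \ref{code},
\[
C(\Omega,L)\ge\frac{[rf(\Omega_\star)]^{1+\theta}}{rP_1(\Omega_\star)}
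=r^\theta C(\Omega_\star,L_\star)\ge C(\Omega_\star,L_\star).\qedhere
\]
\end{proof}

\section{Discussion and Analysis of the Decision Rule}

The proof of optimality is now complete. In this section, we put the rule in a
form suitable for implementation.

Consider first the two--threshold test of \cite[Section 5]{M},
$\hat\Omega=\{\bx:~\max\{f(\bx),aP_0(\bx)\}\le bP_1(\bx)\}$. It contains
$\Omega_\star$, and each $\bx\in\hat\Omega\setminus\Omega_\star$ contributes
$bP_1(\bx)$ to $J(\Omega_\star)$ and at most $2bP_1(\bx)$ to $J(\hat\Omega)$.
Thus $J(\hat\Omega)\le2J(\Omega_\star)$, so (\ref{key}), and with it part (i),
holds for $\hat\Omega$ as well. With the parameters (\ref{par}), this test
accepts a vector with $P_1(\bx)>0$ if and only if
\begin{equation}
\label{two}
-\frac1n\ln P_1(\bx)\le\frac{E_c+(1+\theta)\EMD}{\theta}
\qquad\mbox{and}\qquad
\frac1n\ln\frac{P_1(\bx)}{P_0(\bx)}\ge\EFA-\EMD.
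\end{equation}

The only number left to evaluate is $E_c$. For a distribution $Q$ on $\calX$,
let $H(Q)$ be its entropy and $\calD(Q\|P_1)$ its Kullback--Leibler divergence
from the single--letter distribution of a memoryless source $P_1$.

\begin{proposition}
\label{single}
If $P_1$ is memoryless, and $\EFA>0$ and $\EMD>0$ are compatible, then
\begin{equation}
\label{Ec}
E_c=\max\{\theta H(Q)-\calD(Q\|P_1):~\calD(Q\|P_1)\le\EMD\}.
\end{equation}
Moreover, every admissible sequence has
$\liminf_{n\to\infty}\frac1n\ln C(\Omega,L)\ge E_c$.
\end{proposition}

In this case, then, the cost exponent in Theorem \ref{main}(i) is a true
limit. Also, $P_0$ and $\EFA$ affect whether the constraints are compatible,
but not the best cost exponent (compare the separation principle for channel
decoding in \cite[Proposition 3]{WM}). The proof uses the divergence ball of
Hoeffding \cite{Hoeffding}.

\begin{proof}
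Let $\calT(Q)$ be the set of vectors with empirical distribution (type) $Q$.
We use three standard facts \cite{CK}: there are at most $(n+1)^{|\calX|}$
types; $(n+1)^{-|\calX|}e^{nH(Q)}\le|\calT(Q)|\le e^{nH(Q)}$; and
$P_1(\bx)=e^{-n[H(Q)+\calD(Q\|P_1)]}$ on $\calT(Q)$. Hence, uniformly over the
types of finite divergence,
\begin{equation}
\label{types}
P_1(\calT(Q))=e^{-n\calD(Q\|P_1)+O(\ln n)},\qquad
f(\calT(Q))^{1+\theta}=e^{n[\theta H(Q)-\calD(Q\|P_1)]+O(\ln n)}.
\end{equation}

Take any admissible sequence $(\Omega,L)$. Removing from $\Omega$ all types
with $\calD(Q\|P_1)>\EMD$ preserves admissibility, by (\ref{types}). By Lemma
\ref{code} and (\ref{types}), the remaining set, with its optimal code, has
cost exponent at most the maximum in (\ref{Ec}).

Conversely, let $\calD(Q\|P_1)<\EMD$, and choose types $Q_n\to Q$ supported
within the support of $Q$. Then $P_1(\Omega^c)/P_1(\calT(Q_n))\to0$, so for
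large $n$ the set $\Omega$ contains at least half of $\calT(Q_n)$. By Lemma
\ref{code} and (\ref{types}),
\[
C(\Omega,L)\ge\bigl[\tfrac12f(\calT(Q_n))\bigr]^{1+\theta}
=e^{n[\theta H(Q)-\calD(Q\|P_1)]+o(n)}.
\]
If $\calD(Q\|P_1)=\EMD$, apply this to $(1-\epsilon)Q+\epsilon P_1$, whose
divergence is at most $(1-\epsilon)\EMD$ by convexity, and let $\epsilon\to0$.
\end{proof}

The choice (\ref{par}) replaces the tuning procedure of \cite[Section 5]{M};
it is not another expression for the same values. That procedure fixes
$\alpha-\beta$ from the MD constraint, and then finds $\beta$ by inverting the
FA exponent. The example given there shows why it is useful to avoid this
inversion.

\medskip\noindent
{\it Example.} Let the sources be binary and memoryless, with $P_0(1)=1/2$ and
$P_1(1)=3/4$. Let $\EMD=D(q\|\frac34)$ for some $q\in(\frac12,\frac34)$, where
$D$ is the binary divergence. The test $\hat\Omega$ accepts when the fraction
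of ones is at least $\max\{q_1,q_2\}$, where
\[
q_1=\frac{\ln4-\beta(1+1/\theta)}{\ln3},\qquad
q_2=\frac{\ln2+\alpha-\beta}{\ln3}.
\]
The procedure of \cite{M} sets $q_2=q$ and requires $q_1\le q$. The FA exponent
then equals $D(q\|\frac12)$ for every permitted $\beta$, so it does not
determine $\beta$. By contrast, (\ref{par}) and (\ref{Ec}) give optimal
parameters for every $\EFA\in(0,D(q\|\frac12)]$.

\section{Other Variants of the Problem}

The argument for part (i) has a finite--$n$ form that is valid for any
non--negative $f$, $g$ and $h$; this is the weighting of
\cite[Proposition 3.1]{BRTV}. Suppose that some set $\Omega$ meets three
positive targets,
\[
f(\Omega)\le t_1,\qquad g(\Omega)\le t_2,\qquad h(\Omega^c)\le t_3.
\]
With $a=t_1/t_2$ and $b=t_1/t_3$, Lemma \ref{bayes} gives
$J(\Omega_\star)\le J(\Omega)\le3t_1$. Therefore $\Omega_\star$ meets all three
targets to within a factor of $3$. This supplies parameters for the variants in
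\cite[Section 6]{M}, where compression after a false alarm is also charged.
There, $f=w_1P_1$, $g=w_0P_0$ and $h=P_1$. The weight $w_i(\bx)$ is either
$e^{n\theta_i\hat H(\bx)}$ or the indicator of $\hat H(\bx)\ge R$, where
$\hat H(\bx)$ is the entropy of the type of $\bx$.

Inequality (\ref{ratio}) does not depend on the form of $f$ either. Take
$g=P_0$, $h=P_1$ and $f(\bx)=c(\bx)P_1(\bx)$, for any real cost function $c$.
Under the hypotheses of part (ii), dividing (\ref{ratio}) by $P_1(\Omega)$
gives
\[
\bE_1[c(\bX)\mid\bX\in\Omega]\ge\bE_1[c(\bX)\mid\bX\in\Omega_\star].
\]
When $c$ is the posterior cost of the Bayes estimator, $\Omega_\star$ is the
test of \cite[Theorem 1]{MJTW}. We thus recover, for finite alphabets and
deterministic tests, its optimality at its own error probabilities. That
theorem also provides parameters for prescribed error probabilities, which the
last inequality does not address.

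\section{Conclusion}

The optimality of Merhav's rule follows from H\"older's inequality and from the
fact that the rule minimizes a sum of three non--negative terms. Neither
memorylessness nor a formula for its error exponents is needed. Types enter
only afterwards, to evaluate the single number $E_c$ when $P_1$ is memoryless.
We have not revisited the supplementary results of \cite{M}, namely, the
exponent formulas for arbitrary $\alpha$ and $\beta$, with their phase
transitions, and the universal rules for unknown sources.

\end{document}
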